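# How Long Must Adam Remember? Sharp Memory Laws for Adaptive Gradient Descent without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is known to fail when its gradients are noisy or its loss changes over time. We study it on one fixed convex function, with exact subgradients and decaying step sizes, and determine how long its second moment must remember. On functions with condition number $\kappa$, a memory $1/(1-\beta_2)$ of order $\kappa^6$ makes the last iterate converge, in every dimension and for every stabilizer $\epsilon>0$. If the memory is shorter by a polylogarithmic factor, the loss can tend to infinity. The exponent depends on the design of the second moment. Maximum-based designs need memory of order at most $\kappa^4$, which is optimal up to logarithms among scale-invariant, momentum-free designs with a finite window. Finally, every adaptive design that forgets its past at a summable rate diverges on some convex function, while long-term memory designs such as AdaX converge for every $\kappa$.

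## 1 Introduction

Stochastic Gradient Descent (SGD) moves all coordinates with one step size. Adaptive methods divide each coordinate by a statistic of its past gradients, called the second moment. AdaGrad (Duchi et al., 2011) averages over the whole history. Adam (Kingma & Ba, 2015) uses an exponential moving average and so remembers about $M=1/(1-\beta_2)$ steps. Reddi et al. (2018) showed that this can make Adam fail in online and stochastic convex optimization.

Li et al. (2020) questioned whether noise is the real cause. They argued that the moving average is harmful even for noiseless gradients, and that variants which keep it inherit the problem. They proposed AdaX, whose second moment never forgets, and called for the study of other designs. Their counterexample, however, is a loss that shrinks geometrically with time. On a fixed objective the optimizer generates its own gradients, and convexity restricts what it can see. It is then unclear whether short memory still fails, how much memory is enough, and which design uses memory best.

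We answer these questions for nonsmooth convex functions. There are three **contributions**.

(1) We prove that the memory Adam needs is $\tilde\Theta(\kappa^6)$, where $\kappa$ is the ratio of a Lipschitz constant to the sharpness of the minimum (Theorems 3.2 and 4.1). Above this threshold the last iterate converges. Below it the loss can diverge, although every gradient is exact.

(2) We identify an optimal design. AdaMax and the sliding-window maximum converge with memory $O(\kappa^4)$. Every scale-invariant, momentum-free design with a finite window needs $\tilde\Omega(\kappa^4)$ (Theorems 3.4 and 4.1).

(3) We show that long-term memory cannot be avoided. A second moment that forgets at a summable rate either makes the method diverge on some convex function, or is asymptotically a constant, as in SGD with momentum (Theorem 3.3).

## 2 Background and Notations

**Overview of Adaptive Methods.** Let $f:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, with minimum $f^*$ attained on a nonempty set $X^*$. Given $\beta_1\in[0,1)$ and $m_0=0$, the generic algorithm is

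$$g_t\in\partial f(x_t),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-\alpha_t\,m_t/h_t .$$

Operations are coordinatewise. In each coordinate, $h_t$ is a function of that coordinate's magnitudes $|g_1|,\dots,|g_t|$. We call this function the *design*, and $1/h_t$ the *gain*.

The step sizes always form a positive, non-increasing, convex sequence with

$$\alpha_t\to0,\qquad \alpha_{t+1}/\alpha_t\to1,\qquad \textstyle\sum_t\alpha_t=\infty .$$

Examples are $\alpha t^{-a}$ with $0<a\le1$. The bias correction $1/(1-\beta_1^t)$ can be absorbed into $\alpha_t$ without affecting these properties.

**Adam and its Variants.** We consider three families.

- *Averaging designs* use $h_t=\sqrt{v_t}+\epsilon$ and $v_t=(1-\rho_t)v_{t-1}+\rho_tg_t^2$, with $\rho_t\in(0,1]$ and $v_0=0$. The choice $\rho_t=(1-b)/(1-b^t)$ gives bias-corrected Adam for $b=\beta_2<1$, AdaGrad in the limit $b=1$, and AdaX for $b>1$.
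- *AdaMax* uses $h_t=w_t+\epsilon$ and $w_t=\max(\beta_2w_{t-1},|g_t|)$, with $w_0=0$.
- *Window designs* use $\beta_1=0$, $\epsilon=0$ and $h_t=\Psi(|g_t|,\dots,|g_{t-M+1}|)$. Here $\Psi$ is continuous, positively homogeneous of degree one, and positive away from the origin. We set $g_s=0$ for $s\le0$, and the gain is zero when the window is zero. The *window maximum* is $\Psi=\max$.

The *memory* $M$ is $1/(1-\beta_2)$ for Adam and AdaMax, and the window length for window designs.

**Condition Number.** Let $G_j=\epsilon+\sup\{|g_j|:g\in\partial f(x),\,x\in\mathbb R^d\}$ and $G=\sum_jG_j$. For $\Delta\ge0$ put

$$\sigma_\Delta=\inf_{f(x)>f^*+\Delta}\frac{f(x)-f^*}{\operatorname{dist}_\infty(x,X^*)},\qquad \kappa_\Delta=\frac G{\sigma_\Delta},\qquad\kappa=\kappa_0 .$$

This pairing of coordinatewise gradient bounds with $\ell_\infty$ distances is the one in AdaGrad's regret bound. Every convex polyhedral function with a minimizer has $\kappa<\infty$ (Hoffman, 1952). If $X^*$ is bounded and $\Delta>0$, convexity gives $\kappa_\Delta\le GD_\Delta/\Delta$, where $D_\Delta$ is the largest distance to $X^*$ on $\{f\le f^*+\Delta\}$.

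The algorithm *diverges on* $f$ if, from some initial point, $f$ is differentiable at every iterate and $f(x_t)\to\infty$. Constants $c,C>0$ depend only on $\beta_1$.

**Non-convergence of Adam.** Heilman & Mohanty (2026) extended the online and stochastic examples of Reddi et al. (2018) to all $\beta_1,\beta_2$. Zhang et al. (2026) show that on smooth finite sums a large, problem-dependent $\beta_2$ is safe, while a small one can diverge. Kim (2026) studies the effect of $M$ under finite-variance noise. The deterministic examples of Bock & Weiß (2019) and Toint (2023) use constant step sizes. Closest to our setting, Karimireddy et al. (2019) and Parshakova et al. (2026) show that sign descent, signed momentum and Muon fail on fixed nonsmooth convex functions. These methods have no second-moment memory.

**Nonsmooth Convergence Analysis.** Xiao et al. (2024) prove convergence of Adam-type methods whose averaging rates are tied to the step size. Ahn & Cutkosky (2024) and Liu (2026) give guarantees for nonsmooth nonconvex problems. We know of no earlier matching bounds on the memory needed for a fixed nonsmooth convex function.

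## 3 Problem of Short Memory

We start with a small example in which the failure does not depend on a special initial point. For $x\in\mathbb R^3$, let $\max(x)$ be the largest entry and $S(x)$ the sum of the entries.

**Proposition 3.1.** *Let $\beta_1\le\beta_2<1$ and $\epsilon\ge0$. For all small $\delta>0$, Adam applied to*

$$f(x)=3\max(x)-S(x)+\delta|S(x)|$$

*satisfies $f(x_t)\to\infty$, for every step size schedule and almost every initial point.*

This function has a unique minimizer at $0$. Near its kink it produces the gradient values $2,-1,-1$ of the online examples without any outside noise. The proof takes $\delta$ polynomially small in $1/M$, so the function is badly conditioned. Our main lower bound shows that a far milder condition number is enough.

**Theorem 3.2.** *For every $\beta_1\in[0,1)$, $\epsilon>0$, $M\ge C$ and step size schedule, Adam diverges on a convex polyhedral function with*

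$$\kappa\le C\,M^{1/6}\log^3M .$$

The exponent arises as follows. Adam rescales tiny gradients, so they can move a coordinate far at almost no cost in loss. A burst of $n$ unit gradients then moves the coordinate back by about $\sqrt{Mn}$. Such bursts are compatible with convexity when $n\sqrt{Mn}\lesssim M$, that is, when $n\lesssim M^{1/3}$. Longer bursts can be made compatible by adding shorter ones, scale by scale. Together they raise the loss at a relative rate of about $M^{-1/3}$, while the true slope lowers it at rate $\kappa^{-2}$.

**Problem of Adam Variants.** Consider a design with $h_t>0$. We say that it *forgets* if, for every compact interval $I\subset(0,\infty)$, there is a summable sequence $(\eta_k)$ with the following property. Any two histories of magnitudes in $I$ whose last $k$ entries agree have gains within $\eta_k$. The histories may have different lengths.

The gain then has a limit $R$ on left-infinite histories with entries in such an interval. The design is *adaptive* if $R$ is not constant.

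**Theorem 3.3.** *For every $\beta_1\in[0,1)$ and every step size schedule, every adaptive design that forgets diverges on some convex polyhedral function with a minimizer.*

This covers Adam for all $\beta_1,\beta_2$, as well as RMSProp, AdaMax, and any positive power of a moving average. It also covers delayed averages of the kind used in AdaShift (Zhou et al., 2019). For scale-invariant designs the statement can be made quantitative.

**Theorem 3.4.** *For every step size schedule, every window design with $M\ge C$ diverges on a convex polyhedral function with $\kappa\le C\,M^{1/4}\log M$.*

All three theorems rest on Lemma A.2, which turns periodic gradient sequences into a single convex function. It builds on the resisting maxima of Nemirovski & Yudin (1983) and on the use of cycles as counterexamples, as in Goujaud et al. (2023). The new ingredient is a family of coordinates with gradients $\pm1$. On them every design reduces to SGD with momentum, so they can serve as a clock for the other coordinates.

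## 4 Convergence with Long Memory

The lower bounds above are matched up to logarithmic factors.

**Theorem 4.1.** *Let $\Delta\ge0$ and $\kappa_\Delta<\infty$. For every initial point, step size schedule and choice of subgradients,*

$$\limsup_{t\to\infty}f(x_t)\le f^*+\Delta$$

*holds in each of the following cases:*

*(a) Adam with $\epsilon>0$ and $M\ge C\kappa_\Delta^6$;*

*(b) AdaMax with $\epsilon>0$, or the window maximum, with $M\ge C\kappa_\Delta^4$;*

*(c) any averaging design with $\rho_t\to0$ and $\inf_{t,j}h_{t,j}>0$.*

No projection, iterate averaging or boundedness of the iterates is assumed. The lower bound on $h_{t,j}$ in (c) is automatic when $\epsilon>0$. For AdaX it also holds with $\epsilon=0$ if $g_1$ has no zero entry, because $v_t\ge(1-1/b)g_1^2$.

Taking $\Delta=0$ and comparing with Section 3 gives the memory laws.

**Corollary 4.2.** *Consider convergence of $f(x_t)$ to $f^*$ on all convex functions with condition number at most $\kappa$, for large $\kappa$.*

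| Design | Converges if | Can diverge if |
|---|---|---|
| Adam, any $\beta_1$ and $\epsilon>0$ | $M\ge C\kappa^6$ | $C\le M\le c\kappa^6/\log^{18}\kappa$ |
| Window designs | $M\ge C\kappa^4$, for $\Psi=\max$ | $C\le M\le c\kappa^4/\log^4\kappa$, for every $\Psi$ |
| AdaGrad and AdaX, $\epsilon>0$ | always | never |

The proof of Theorem 4.1 compares each iterate with a discounted average of earlier iterates. Related comparisons appear in Shamir & Zhang (2013) and Ahn & Cutkosky (2024). The difficulty here is that Adam's denominator can jump by an arbitrarily large factor when it is small. We handle this by regularizing the denominator in the analysis, at a scale equal to the discount rate.

## 5 Conclusion

Short memory makes adaptive methods fail on fixed convex functions without any noise, which confirms the thesis of Li et al. (2020). Adam needs memory $\tilde\Theta(\kappa^6)$, the best window design needs $\tilde\Theta(\kappa^4)$, and no adaptive design that forgets works for all $\kappa$.

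These results are asymptotic and worst-case. The functions in Theorems 3.2–3.4 are high-dimensional and depend on the schedule, and divergence is proved from one initial point. We do not determine the logarithmic factors or the threshold in a fixed dimension.

## A Appendix

We write $U_t=m_t/h_t$ for the update. In sums over $N$ consecutive steps starting at time $T$, the symbol $O(1)$ denotes a quantity bounded independently of $T$ and $N$.

### A.1 Proof of Proposition 3.1

The gradient takes finitely many values, so only countably many displacements $x_t-x_1$ can occur. Hence, for almost every $x_1$, no iterate lies on a kink.

Let $\hat g_t$ be the gradient of $3\max-S$ at $x_t$. Its entries lie in $\{2,-1\}$, sum to zero, and satisfy $\hat g^2=2+\hat g$. Let $\hat m_t$ and $w_t$ be its moving averages with parameters $\beta_1$ and $\beta_2$, both zero for $t\le0$. Then $v_t=2+w_t+O(\delta)+o(1)$. Since the entries of $\hat m_t$ sum to zero,

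$$-\sum_jU_{t,j}=\sum_j\hat m_{t,j}\,\phi(w_{t,j})+O(\delta)+o(1),\qquad \phi(w)=\frac1{\sqrt2+\epsilon}-\frac1{\sqrt{2+w}+\epsilon}.$$

On $[-1,2]$ the function $\phi$ is increasing, and $w\phi(w)\ge\mu w^2$ for some $\mu>0$. Comparing the two recursions gives

$$\hat m_t=w_t+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{s\ge1}\beta_1^{s-1}(w_t-w_{t-s}).$$

Following Zames & Falb (1968), let $\Phi'=\phi$ and use $(w-w')\phi(w)\ge\Phi(w)-\Phi(w')$. The resulting terms telescope, so

$$\sum_{t\le N}\sum_j\hat m_{t,j}\phi(w_{t,j})\ge\mu\sum_{t\le N}\|w_t\|_2^2-O(1)\ge\tfrac32\mu(1-\beta_2)^2N-O(1).$$

The last step uses $\|w_t-\beta_2w_{t-1}\|_2=\sqrt6\,(1-\beta_2)$. For small $\delta$, the partial sums of $-\sum_jU_{t,j}$ therefore grow at least linearly. Summation by parts against $\alpha_t$ gives $S(x_t)\to\infty$, and $f\ge\delta|S|$. ∎

### A.2 Auxiliary Lemmas

The first lemma is a standard logarithmic estimate; see, for example, Défossez et al. (2022).

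**Lemma A.1.** *Let $\epsilon>0$ and $M\ge4/(1-\beta_1)$. For a bounded scalar gradient sequence and all large $T$, Adam satisfies $\sum_{t=T}^{T+N-1}U_t^2\le8N+O(1)$.*

*Proof.* Put $V_t=v_t+\epsilon^2\le h_t^2$. For large $t$ we have $1/M\le\rho_t\le2/M\le(1-\beta_1)/2$. Hence

$$\frac{g_t^2}{MV_t}\le1-\frac{(1-\rho_t)V_{t-1}}{V_t}\le\log\frac{V_t}{V_{t-1}}+\frac4M ,$$

and $\sum g_t^2/V_t\le4N+O(1)$. By convexity of the square, $Q_t=m_t^2/V_t$ satisfies

$$Q_t\le\frac{\beta_1}{1-\rho_t}Q_{t-1}+(1-\beta_1)\frac{g_t^2}{V_t}\le\frac{1+\beta_1}2Q_{t-1}+(1-\beta_1)\frac{g_t^2}{V_t}.$$

Summing and using $U_t^2\le Q_t$ proves the claim. ∎

**Patterns.** A *pattern* is a real sequence $(\xi_t)_{t\in\mathbb Z}$ of period $K$. The design *settles* on $\xi$ if there is a $K$-periodic sequence $r$ with the following property. For every shift $i$, the gradients $\xi_{1+i},\xi_{2+i},\dots$ produce gains that differ from $r_{t+i}$ by a summable error.

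The steady momentum is $m_t=(1-\beta_1)\sum_{s\ge0}\beta_1^s\xi_{t-s}$, and the steady update is $U_t=r_tm_t$. Bars denote means over a period. The *profile* $p$ is a periodic sequence with $p_{t+1}-p_t=\bar U-U_t$. It is the position of the coordinate with its drift removed. Define

$$B(s)=\sum_{t=1}^K\xi_t\,(p_t-p_{t-s}),\qquad E=\|\xi\|_\infty\sum_{t=1}^K\sum_{s\ge1}\beta_1^s\,|m_t|\,r_{t+s}.$$

Negative values of $B$ measure the obstruction to convexity. The quantity $E$ measures the effect of restarting the momentum.

**Lemma A.2.** *Let $K\ge C$ be a power of two. Suppose that the design settles on patterns $\xi^1,\dots,\xi^J$, and on the constant pattern $1$ with constant gain $r^*>0$. Suppose that, for some $\Lambda>0$,*

$$\bar\xi^1>0,\qquad\sum_j\bar\xi^j\bar U^j<0,\qquad\min_s\sum_jB^j(s)\ge-\Lambda,\qquad\sum_jE^j\le\Lambda .$$

*Then the algorithm diverges on a convex polyhedral function with a minimizer. If moreover $\|\xi^j\|_\infty\le1$ for all $j$ and $\epsilon\le1$, this function has*

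$$\kappa\le\frac C{\bar\xi^1}\Big(J+\Big(1+\frac\Lambda{r^*K}\Big)\log K\Big).$$

*Proof.* We first prescribe the gradients, and then build a function that produces them.

*Step 1: the gradients.* Fix a power of two $P_0\ge4$ such that $1/P<1-\beta_1$ and $P\beta_1^{P-1}<1$ for all $P\ge P_0$. By concavity in $s$,

$$1-s/P-\beta_1^s>0\qquad(1\le s<P,\ P\ge P_0).\tag{1}$$

A *clock* of period $P$ consists of the $P-1$ non-constant rows $\chi^i$ of the Sylvester–Hadamard matrix of order $P$, extended periodically. The rows have mean zero, and

$$\textstyle\sum_i\chi^i_k\chi^i_t=P\,\mathbf 1[k\equiv t \bmod P]-1 .$$

Let $N$ be a multiple of $K$, chosen in Step 4. We use the following $K$-periodic sequences $g^a$, called *tracks*:

- the $K$ shifts $(\xi^j_{t+i})_t$ of each pattern;
- $N/P$ copies of the clock of period $P$, for each $P=P_0,2P_0,\dots,K$.

Let $T$ be a large multiple of $K$, and let $q\ge T$ be a power of two. Choose $\omega_1,\dots,\omega_{T-1}\in\{\pm1\}^q$ orthogonal to one another and to $\mathbf 1$. Put $\omega_t=\mathbf 1$ for $t\ge T$. Track $a$ occupies a block $x^a\in\mathbb R^q$, which receives the gradient $g^a_t\omega_t$ at time $t$. We add $N'$ *gate* blocks, which receive $\mathbf 1$ for $t<T$ and $0$ afterwards.

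All coordinates of a block have the same gain. The mean $y^a$ of block $a$ is therefore constant up to time $T$. From then on it moves by $-\alpha_t\tilde m_t/h_t$, where $\tilde m_t=(1-\beta_1)\sum_{s=T}^t\beta_1^{t-s}g^a_s$. The values $y^a_T$ can be set freely through the initial point. Define

$$\ell_t(x)=\frac1q\sum_ag^a_t\langle\omega_t,x^a\rangle .$$

For $t\ge T$ we have $\ell_t=\sum_ag_t^ay^a$, which depends only on $t \bmod K$.

Below, $o(1)$ refers to $T\to\infty$, uniformly in $t\ge T$. We use the following fact. If a sequence $p_t$ has bounded partial sums, then $z_t=\alpha_tp_t-\sum_{s\ge t}(\alpha_s-\alpha_{s+1})p_{s+1}$ satisfies

$$z_{t+1}-z_t=\alpha_t(p_{t+1}-p_t),\qquad z_t=\alpha_t(p_t+o(1)).\tag{2}$$

The estimate is Dirichlet's test, since $\alpha_s-\alpha_{s+1}$ is non-increasing and is $o(\alpha_s)$.

*Step 2: the pattern tracks.* Normalize the profiles to have mean zero, and put $\tau_t=\sum_{s=T}^{t-1}\alpha_s$. For shift $i$ of pattern $j$ we have $\tilde m_t=m^j_{t+i}-\beta_1^{t-T+1}m^j_{i-1}$. Apply (2) to the profile. Absorb the summable differences between actual and steady updates through their tail sums. For a suitable choice of $y_T$, this gives

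$$y^{j,i}_t=-\bar U^j\tau_t+\alpha_t\big(p^j_{t+i}+\delta^{j,i}_t+o(1)\big),\qquad\sum_{j,i}\|\xi^j\|_\infty|\delta_t^{j,i}|\le\sum_jE^j\le\Lambda .$$

Put $\gamma=-K\sum_j\bar\xi^j\bar U^j>0$ and $C_0=\sum_j\sum_{t=1}^K\xi^j_tp^j_t$. For $k,t\ge T$ and large $T$, the pattern tracks contribute to $\ell_k(x_t)$ the amount

$$\gamma\tau_t+\alpha_t\Big(C_0-\sum_jB^j(k-t)+\mathrm{err}\Big),\qquad|\mathrm{err}|\le2\Lambda .\tag{3}$$

Their contribution to $\ell_t(x_t)-\ell_k(x_t)$ is thus at least $-5\Lambda\alpha_t$.

*Step 3: the clocks.* Consider a clock of period $P$. Let $\pi^i$ be periodic with mean zero and $\pi^i_{t+1}-\pi^i_t=-\chi^i_t$. Put $\mu^i_t=\sum_{s=T}^{t-1}\beta_1^{t-s}\chi^i_s$. The sequence $\pi^i+\mu^i$ has bounded partial sums and increments $-\tilde m_t$. By (2) we can arrange that

$$y_t^i=\alpha_tr^*\big(\pi^i_t+\mu^i_t+o(1)\big).$$

Let $s\in\{1,\dots,P\}$ be congruent to $t-k$ modulo $P$. Orthogonality gives

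$$\sum_i\chi^i_k\pi^i_t=s-\frac{P+1}2,\qquad\sum_i\chi_k^i\mu^i_t=\sum_{s'=1}^{t-T}\beta_1^{s'}\big(P\,\mathbf 1[s'\equiv s]-1\big).$$

So this clock contributes at most $C\alpha_tr^*P$ in absolute value to $\ell_k(x_t)$. Its contribution to $\ell_t(x_t)-\ell_k(x_t)$ is zero if $s=P$. If $s<P$, compare each term $\beta_1^{s+lP}$ with $\beta_1^{lP}$ for $l\ge1$. This shows that the contribution is at least

$$\alpha_tr^*P\big(1-s/P-\beta_1^s-o(1)\big).$$

Now let $k\not\equiv t \pmod K$, and take the smallest clock period $P$ that does not divide $t-k$. Either $P=P_0$, or $s=P/2\ge P_0$. In both cases the left side of (1) is at least $c$. Hence all clocks together contribute at least $c\,\alpha_tr^*N$ to $\ell_t(x_t)-\ell_k(x_t)$.

*Step 4: the function.* Let $N$ be the least multiple of $K$ with $cr^*N>5\Lambda$. Steps 2 and 3 give

$$\ell_t(x_t)>\ell_k(x_t)\qquad(t,k\ge T,\ k\not\equiv t \bmod K).\tag{4}$$

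For large $T$ we have $|C_0|(\alpha_T-\alpha_t)\le\gamma\tau_t/2$. So (3) and Step 3 also give

$$\ell_t(x_t)\ge\ell_T(x_T)+\gamma\tau_t/2-C\alpha_Tr^*N\log K .\tag{5}$$

Next consider $t<T$. By orthogonality of the $\omega$'s, step $s$ leaves $\ell_t$ unchanged if $s<t$. If $s\ge t$, it changes $\ell_t$ by

$$-\alpha_s(1-\beta_1)\beta_1^{s-t}\sum_a(g_t^a)^2/h_s^a\le0,$$

and the change is strictly negative at $s=t$. Let $w(x)$ be the sum of the means of the gate blocks, and put

$$\ell_t^\circ(x)=\ell_t(x)-\ell_t(x_1)+w(x)+b-\zeta t\qquad(t<T).$$

For small $\zeta>0$, the function $\ell^\circ_t$ is the unique largest of these at $x_t$.

The sequence $w(x_t)$ is non-increasing, and $w(x_{T-1})-w(x_T)\ge N'\alpha_Tr^*/2$ for large $T$. Choose $N'\ge K$ of order $N\log K$, so that this drop exceeds the last term of (5). For small $\zeta$ we can then choose $b$ with

$$w(x_{T-1})+b-\zeta T>\ell_T(x_T),\qquad w(x_T)+b<\inf_{t\ge T}\ell_t(x_t).\tag{6}$$

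Finally, take a constant $b_0<\inf_{t\ge T}\ell_t(x_t)$ and set

$$f=q\cdot\max\{b_0,\ \ell^\circ_1,\dots,\ell^\circ_{T-1},\ \ell_T,\dots,\ell_{T+K-1}\}.$$

The pieces $\ell_k$ with $k\ge T$ are constant along $x_1,\dots,x_T$. Hence, by (4) and (6), exactly one piece is active at each $x_t$, and its gradient is the prescribed one. By induction the algorithm on $f$ follows this trajectory, and $f(x_t)\to\infty$ by (5).

Let $u$ be the indicator vector of the gate blocks and the blocks carrying $\xi^1$. Every non-constant piece of $f$ has slope $qN'$ or $qK\bar\xi^1$ along $u$. So $f$ attains its minimum $qb_0$, and $\sigma_0\ge qK\min(1,\bar\xi^1)$. Under the additional assumptions, $G\le2d\le Cq(JK+N\log K)$. This gives the bound on $\kappa$. ∎

**The Slope Pattern.** Let $Q\ge2$ be a power of two dividing $K$, and put $a=2/Q$. Take the sequence $(-1)^t$ and change one $-1$ in every $Q$ entries to $+1$, periodically. This pattern has mean $a$ and constant magnitude, so $U=r^*m$ and

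$$\bar\xi\,\bar U=r^*a^2 .$$

The partial sums of $\xi-a$, and hence of $m-a$, are bounded by an absolute constant. Therefore $|B|$ and $E$ are at most $Cr^*K$. We use this pattern as $\xi^1$ in Sections A.3 and A.5.

### A.3 Proof of Theorem 3.2

Adam settles on every nonzero pattern, and its steady second moment is positive. All steady quantities are therefore continuous at $\epsilon=0$. We verify the hypotheses of Lemma A.2 at $\epsilon=0$, where $r^*=1$. They then hold for some small $\epsilon'>0$, with $\Lambda$ doubled. Multiplying the resulting function by $\epsilon/\epsilon'$ gives the same iterates and the same $\kappa$ for the given $\epsilon$.

Let $L=\log M$, $\lambda=\Gamma^2L^2$ and $\delta=M^{-3}$. The constant $\Gamma\ge1$ is fixed in Step 3, and the constants $c,C$ do not depend on it until then. We take $M$ large in terms of $\beta_1$ and $\Gamma$. Let $K\in[8\lambda M,16\lambda M]$ be a power of two.

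For each power of two $n\in[M^{1/3},M]$, define a pattern on $-n\le t<K-n$ by

$$\xi_t=\begin{cases}-\delta e^{\lambda t/n},&-n\le t<0\quad\text{(run-up)},\\ 1,&0\le t<n\quad\text{(burst)},\\0,&\text{otherwise.}\end{cases}$$

By Lemma A.1 and continuity, the steady update has mean square at most $8$. So $|\bar U|\le3$, $\sum_{t=1}^K|U_t|\le3K$, and the profile has oscillation at most $3K$.

*Step 1: the profile.* The run-up follows at least $7\lambda M$ zeros, so $v_{-n-1}$ and $|m_{-n-1}|$ are at most $e^{-7\lambda}$. During the run-up it follows that

$$m_t\le\frac{1-\beta_1}2\,\xi_t,\qquad v_t\le\frac{\xi_t^2}M\Big(1+\sum_{i\ge0}e^{-2\lambda i/n}\Big)\le\frac{\xi_t^2\,n}{\lambda M}.$$

Thus $-U_t\ge c\sqrt{\lambda M/n}$ there. The total rise $R=-\sum_{-n\le t<0}U_t$ is at least $c\sqrt{\lambda Mn}$.

Since $|m_{-1}|\le2\delta$, we have $m_0>0$. Hence $U_t\ge0$ for $0\le t<K-n$. During the burst, $m_t\le1$ and $v_t\ge(t+1)/(2M)$. After the burst, $U_t$ decays geometrically with ratio $\beta_1/\sqrt{\beta_2}\le(1+\beta_1)/2$. Therefore

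$$\sum_{0\le t<K-n}U_t\le C\sqrt{Mn}\le R/2,\qquad\text{and so}\qquad\bar U\le-\frac R{2K}.$$

It follows that $p$ increases on $[-n,0]$ and decreases on $[0,K-n]$. Moreover,

$$p_0-p_n\le C\sqrt{Mn},\qquad p_0-p_{K/2}\ge R/4 .\tag{7}$$

*Step 2: one scale.* The run-up contributes at most $3Kn\delta\le1$ to $|B(s)|$. The burst contributes $B^+(s)=\sum_{0\le t<n}(p_t-p_{t-s})$. We claim that

$$B^+(s)\ge\begin{cases}-Cs\sqrt{Mn},&s\ge0,\\0,&2n\le s\le K,\\c\,n\sqrt{\lambda Mn},&2n\le s\le K/2 .\end{cases}\tag{8}$$

For the first bound, $p_{t-s}\le p_{\max(t-s,0)}$ because $p$ is largest at $0$. Each decrement of $p$ on $[0,n]$ is then counted at most $s$ times, and (7) applies.

For the second, $t-s+K$ lies in $[t,K-n]$, where $p$ decreases.

For the third, $t-s+K$ lies in $[K/2,K-n]$. Each term is then at least $p_n-p_{K/2}\ge R/4-C\sqrt{Mn}$.

*Step 3: all scales.* Let $n_0$ and $n_1$ be the smallest and largest scales. There are at most $CL$ scales. Multiply the pattern of scale $n$ by $w_n=\sqrt{n_0/n}$. This leaves its updates unchanged and multiplies $B$ by $w_n$.

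Fix $0\le s<K$. By (8), the scales with $2n>s$ together contribute at least $-CLs\sqrt{Mn_0}$ to $\sum_nw_nB_n^+(s)$. The other scales contribute non-negative amounts. There are three cases.

- If $s<2n_0$, the total is at least $-CLM$, because $n_0<2M^{1/3}$.
- If $2n_0\le s<2n_1$, the scale with $2n\le s<4n$ contributes at least $c\,\Gamma Ls\sqrt{Mn_0}$. We fix $\Gamma$ so large that the total is non-negative.
- If $s\ge2n_1$, every term is non-negative.

Hence $\sum_nw_nB_n(s)\ge-CK$ for every $s$.

The steady gains satisfy $r_{t+s}\le\beta_2^{-s/2}r_t$. So the weighted pattern of scale $n$ has $E\le Cw_n\sum_{t=1}^K|U_t|\le Cw_nK$. Since $\sum_nw_n\le C$, these quantities sum to at most $CK$.

*Step 4: the drift.* Every scale has $\bar\xi>0>\bar U$. The largest scale has $n_1>M/2$ and $w_{n_1}\ge M^{-1/3}$, so it satisfies

$$\bar\xi\,\bar U\le-M^{-1/3}\cdot\frac{n_1}{2K}\cdot\frac R{2K}\le-cM^{-1/3}L^{-3}.$$

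Add the slope pattern as $\xi^1$, with $a$ within a factor of two of $M^{-1/6}L^{-2}$. It adds $a^2\le4M^{-1/3}L^{-4}$, so $\sum_j\bar\xi^j\bar U^j<0$ for large $M$. Lemma A.2 now applies with $\Lambda=CK$ and $J\le CL$. It gives

$$\kappa\le CL/a\le CM^{1/6}L^3 .\qquad∎$$

### A.4 Proof of Theorem 3.3

A design that forgets settles on every pattern without zero entries. Take two left-infinite histories with different values of $R$. Let $k$ be a power of two such that $2\eta_k$ is smaller than the difference. Concatenate the last $k$ entries of the two histories and repeat. This gives positive magnitudes $a_t$ of period $P=2k$ whose steady gain $r_t$ is not constant.

The sequence $\tilde r_s=(1-\beta_1)\sum_{i\ge0}\beta_1^ir_{s+i}$ is also not constant, because $(1-\beta_1)r_s=\tilde r_s-\beta_1\tilde r_{s+1}$.

Consider a pattern $\xi_t=\pm a_t$ whose period $K$ is a multiple of $P$. Let $\varsigma_s$ be its average sign on the residue class $s$ modulo $P$. The gains do not depend on the signs, so

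$$\bar\xi=\frac1P\sum_{s=1}^P\varsigma_sa_s,\qquad\bar U=\frac1P\sum_{s=1}^P\varsigma_sa_s\tilde r_s .$$

These two linear forms in $\varsigma$ are linearly independent. Hence some $\varsigma\in(-1,1)^P$ with dyadic rational entries gives $\bar\xi>0>\bar U$. This $\varsigma$ is realized by a pattern whose period is a large power of two. Apply Lemma A.2 with $J=1$ and any sufficiently large $\Lambda$. ∎

### A.5 Proof of Theorem 3.4

Rescale $\Psi$ and the step sizes so that $\Psi(1,\dots,1)=1$. Then $r^*=1$. A window design settles on every pattern, and $E=0$ because $\beta_1=0$.

Let $D(i)$ be the sum of the first $i$ updates when unit gradients follow a window of zeros. From the $M$-th step on, each of these updates equals $1$. Put $n=\lceil\sqrt M\rceil$. Choose $n'\in[n,2M]$ to maximize $D(n')/n'$, and call the maximum $V$. Then

$$V\ge\tfrac12,\qquad D(i)\le V\max(i,n)\quad(0\le i\le2M).\tag{9}$$

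Let $K\in[16M,32M]$ be a power of two. The pattern has a burst of ones on $[0,n)$. The burst is preceded by $\lceil2M/n'\rceil$ blocks of length $n'$, of total length $S\in[2M,4M]$. On the $i$-th block before the burst the gradient is $-\delta^i$. All other entries are zero.

Let $\delta\to0$. By continuity and homogeneity, each block and the burst act as if they followed a window of zeros. We compute in this limit.

The coordinate rises by $VS$ before the burst and falls by $D(n)\le Vn$ during it. Hence $V/32\le-\bar U\le V/4$. By (9), the rise during the last $s\le S$ steps before the burst is at least $V(s-n)$. Normalize $p_0=0$. Then

$$p_{-s}\le V(n-s)+Vs/4\le Vn\qquad(0\le s\le S).$$

The profile decreases on $[0,K-S]$, so $p\le Vn$ everywhere. During the burst, $p_t\ge-2Vn$. Therefore $B(s)\ge-3Vn^2$ for all $s$.

Multiply the pattern by $1/(2V)\le1$, which leaves the updates unchanged. For small fixed $\delta>0$ we obtain

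$$B(s)\ge-2n^2\ge-CK,\qquad\bar\xi\,\bar U\le-cn/K\le-cM^{-1/2}.$$

Add the slope pattern as $\xi^1$, with $a$ a sufficiently small constant multiple of $M^{-1/4}$. Lemma A.2 with $J=2$ and $\Lambda=CK$ gives $\kappa\le CM^{1/4}\log M$. ∎

### A.6 Auxiliary Lemma for Convergence Analysis

Fix $\theta\in(0,1]$ and an interval $I=\{T,\dots,T+N-1\}$. Define

$$e_T=0,\qquad e_{t+1}=(1-\theta)e_t-U_t .$$

Sums and the Euclidean norm $\|\cdot\|$ are taken over $t\in I$. The $O(1)$ terms may depend on $\theta$.

**Lemma A.3.** *Consider one coordinate with $|g_t|+\epsilon\le1$ for all $t$. Assume one of the following:*

*(a) Adam with $\epsilon>0$ and $M\ge\max(\theta^{-3},4/(1-\beta_1))$;*

*(b) AdaMax with $\epsilon>0$, or the window maximum, with $M\ge\max(\theta^{-2},4/(1-\beta_1))$;*

*(c) an averaging design with $\rho_t\to0$ and $\inf_th_t>0$.*

*Then, for all large $T$,*

$$\sum g_te_t+\theta^{-1/2}\Big|\sum g_t\Big|\le AN+O(1).$$

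*The constant $A\ge1$ depends only on $\beta_1$ and, in case (c), on $\inf_th_t$.*

*Proof.* In all cases $U_t$ is bounded, so $e_t=O(1)$. We first show that $\|U\|^2\le A_0N+O(1)$, with $A_0$ depending on the same quantities as $A$.

- In case (a) this is Lemma A.1.
- In case (b) we have $|U_t|\le2$. This is immediate for the window maximum. For AdaMax it follows from $|g_{t-s}|\le\beta_2^{-s}w_t$ and $\beta_1/\beta_2\le(1+\beta_1)/2$.
- In case (c) we have $|U_t|\le1/\inf_t h_t$.

Young's convolution inequality gives

$$\|e\|\le\|U\|/\theta,\qquad\|(e_{t+1}-e_t)_t\|\le2\|U\| .\tag{10}$$

Next we choose $H_t\in[0,2]$ with $|H_t-h_t|\le\theta$, and bound

$$W=\sum|H_t-H_{t-1}|\,\big(e_t^2+|e_t|/\theta\big).$$

In cases (a) and (c), take $H_t=\sqrt{v_t+\theta^2}+\epsilon$. For large $t$ we have $|H_t-H_{t-1}|\le\rho_t/(2\theta)\le\theta^2$. By (10),

$$W\le\|U\|^2+\sqrt N\|U\| .$$

In case (b), take $H_t=h_t$. Its total variation on $I$ is at most $2N/M+O(1)$. For AdaMax, this holds because $h_t\in[0,1]$ decreases by at most $1/M$ per step. For the window maximum, it holds because on any $M$ consecutive steps $h_t$ is the maximum of two monotone sequences in $[0,1]$. Since $|e_t|\le2/\theta$, we get

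$$W\le\frac{12N}{M\theta^2}+O(1)\le12N+O(1).$$

We now remove the momentum. Write $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. Summation by parts, $|m_t|\le1$ and (10) give

$$\sum g_te_t\le\sum m_te_t+\frac{2\beta_1}{1-\beta_1}\sqrt N\|U\|+O(1),\qquad\sum g_t=\sum m_t+O(1).$$

Replacing $m_t=h_tU_t$ by $H_tU_t$ changes $\sum m_te_t$ by at most $\theta\|U\|\|e\|\le\|U\|^2$. It changes $\theta^{-1/2}|\sum m_t|$ by at most $\sqrt N\|U\|$.

Finally, $U_t=-\theta e_t-(e_{t+1}-e_t)$ implies

$$U_te_t=-\theta e_t^2+\tfrac12(e_t^2-e_{t+1}^2)+\tfrac12(e_{t+1}-e_t)^2 .$$

Summing by parts, with $e_T=0$ and (10), gives

$$\sum H_tU_te_t\le-\theta\sum H_te_t^2+\frac W2+4\|U\|^2,$$

$$\theta^{-1/2}\Big|\sum H_tU_t\Big|\le\theta^{1/2}\sum H_t|e_t|+W+O(1).$$

Add these two bounds and use $\theta^{1/2}|e_t|\le\theta e_t^2+\frac14$. The terms $\theta\sum H_te_t^2$ cancel. What remains is at most $C(N+\|U\|^2+W)+O(1)$. ∎

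### A.7 Proof of Theorem 4.1

We may assume that $f$ is not constant, so that $\kappa_\Delta\ge1$. Dividing the gradients of coordinate $j$ and $\epsilon$ by $G_j$ leaves its updates unchanged. Hence Lemma A.3 applies to each coordinate with $G_j>0$, with a common constant $A$. Choose $\theta$ by

$$\theta^{-1/2}=4A\kappa_\Delta .$$

The hypotheses of the theorem then imply those of the lemma. Multiplying by $G_j$ and summing over $j$ gives

$$\sum_{t\in I}\langle g_t,e_t\rangle\le AGN-4A\kappa_\Delta\Big\|\sum_{t\in I}g_t\Big\|_1+O(1).\tag{11}$$

Put $y_T=x_T$ and $y_{t+1}=(1-\theta)y_t+\theta x_t$. Then

$$x_{t+1}-y_{t+1}=(1-\theta)(x_t-y_t)-\alpha_tU_t .$$

So $\|x_t-y_t\|_\infty=\alpha_TO(1)$. For fixed $N$ and $T\to\infty$, we also have $x_t-y_t=\alpha_T(e_t+o(1))$ on $I$. Convexity gives

$$f(y_{t+1})\le f(y_t)+\theta\big(f(x_t)-f(y_t)\big)\le f(y_t)+\theta\langle g_t,x_t-y_t\rangle .$$

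Summing over $I$ and using the Lipschitz bound, we get, for fixed $N$ and all large $T$,

$$f(x_{T+N})-f(x_T)\le\alpha_T\Big(\theta\sum_{t\in I}\langle g_t,e_t\rangle+O(1)\Big).\tag{12}$$

Fix $\Delta'>\Delta$, and suppose that $f(x_T)\ge f^*+\Delta'$. Let $x^*\in X^*$ be nearest to $x_T$ in $\ell_\infty$. Put $D=\|x_T-x^*\|_\infty\ge\Delta'/G$ and $u=(x_T-x^*)/D$.

For fixed $N$ we have $\|x_t-x_T\|_\infty=o(1)$ on $I$. Hence

$$\langle g_t,x_T-x^*\rangle\ge f(x_t)-f^*-o(1)\ge\sigma_\Delta D-o(1).$$

For large $T$ this gives $\langle g_t,u\rangle\ge\sigma_\Delta/2$, and so $\|\sum_{t\in I}g_t\|_1\ge N\sigma_\Delta/2$. Inserting this into (11) and (12) yields

$$f(x_{T+N})-f(x_T)\le\alpha_T\big(-\theta AGN+O(1)\big).$$

The $O(1)$ term does not depend on $N$. Fix $N$ so large that the right side is at most $-\alpha_T$.

Thus, for all large $T$, the loss falls by at least $\alpha_T$ over the next $N$ steps whenever $f(x_T)\ge f^*+\Delta'$. In any case it changes by only $o(1)$ over those steps. Since $\sum_k\alpha_{kN}=\infty$, we conclude that $\limsup_t f(x_t)\le f^*+\Delta'$. Letting $\Delta'\downarrow\Delta$ completes the proof. ∎
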